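\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\adam}{\textsc{Adam}}

\title{The Noise Floor of a Momentum Algorithm\\ with Bounded Adaptive Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barakat and Bianchi analyzed stochastic momentum with averaging weight $b$ and adaptive coordinatewise step sizes that stay in $[\delta,A]$ and grow by a factor at most $1/\alpha$ per iteration. For $L$-smooth objectives bounded from below and noise of variance at most $\sigma^2$, their bound on the mean squared gradient has a nonvanishing term of order at least $A\sigma^2/(\delta b^2)$. For all parameters allowed by their theorem with $\alpha<1$, and zero initial momentum, we prove that the worst-case value of this noise floor is, up to absolute constants,
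\[
\frac A\delta\Big(L\sqrt{A\delta}+\min(LA,b)+\ell\min(b\ell,1-\alpha)\Big)\sigma^2,
\qquad \ell=1-\frac\delta A .
\]
The upper bound holds in every dimension and the lower bound in dimension at most two. When $A\ge2\delta$, clipped \adam\ itself attains the last two terms at a suitable noise level. Without the lower clip there is no finite floor: for all constant hyperparameters of \adam\ and every $\sigma>0$, its mean squared gradient tends to infinity on some smooth function of one variable, bounded from below, with bounded additive noise.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex stochastic optimization, Adaptive gradient methods, Lower bounds.

\section{Introduction}

Suppose that a smooth function $F:\bR^d\to\bR$ is to be minimized from unbiased gradient estimates of variance at most $\sigma^2$. If the step sizes do not vanish, the gradients along the run do not vanish in general either. Their long-run mean square is called the \emph{noise floor}. For \textsc{SGD}, the worst-case floor is proportional to the step size \citep{gl}. For \adam\ \citep{kb}, the step size is correlated with the noise, and the resulting bias survives when the learning rate is reduced \citep{reddi}.

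\citet{bb} control the floor without assuming bounded gradients. They ask only that each effective step size lie in an interval $[\delta,A]$ and grow at a bounded rate. Their floor is $4A\sigma^2/(\delta\varepsilon b^2)$, where $b$ is the weight of the newest gradient in the momentum and $\varepsilon\le3/4$. This quantity does not tend to zero when both clips are scaled down, nor when the step sizes vary slowly, and it blows up as $b\to0$. The authors note that their bound leaves the role of $b$ unclear. We determine how far it can be improved.\\

\noindent\textbf{Contributions.}
\begin{itemize}
\item Under the hypotheses of \citet{bb}, with zero initial momentum, we prove a dimension-free bound with a smaller floor. The new floor is nondecreasing in $b$, and it quantifies the benefit of the growth condition.
\item We show that this floor is optimal up to an absolute constant, jointly in all parameters, whenever the growth condition lets the step sizes increase. Each lower bound uses one problem, independent of the horizon, in dimension one or two.
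\item If the ratio of the clips is at least two, we show that clipped \adam\ attains two of the three terms of the floor at a suitable noise level. Without the lower clip, its mean squared gradient can tend to infinity under arbitrarily small bounded noise.
\end{itemize}

Section~\ref{sec:algo} fixes the setting and Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:floor} states the matching bounds, and Section~\ref{sec:adam} treats \adam. Complete proofs are in the appendices.

\section{A Stochastic Momentum Algorithm with Bounded Step Size}
\label{sec:algo}

\noindent\textbf{Notations.} Products, absolute values, maxima and inequalities of vectors are taken coordinate by coordinate, and $\|\cdot\|$ is the Euclidean norm. The symbols $C$ and $c_0$ denote positive absolute constants, which may change from line to line.\\

Let $F(x)=\bE f(x,\xi)$ with $f(\cdot,\xi)$ differentiable, and let $(\xi_n)$ be iid copies of $\xi$, with filtration $(\mathcal F_n)$. From $x_0\in\bR^d$ and $p_0=0$, the algorithm computes
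\begin{equation}\label{algo}
g_{n+1}=\nabla f(x_n,\xi_{n+1}),\qquad p_{n+1}=\beta p_n+b\,g_{n+1},\qquad x_{n+1}=x_n-a_{n+1}p_{n+1},
\end{equation}
where $b\in(0,1]$ and $\beta=1-b$. The step size $a_n\in\bR^d$ is $\mathcal F_n$-measurable, so it may depend on the newest gradient.

\begin{assumption}\label{hyp:model}
$F$ is bounded from below and $\nabla F$ is $L$-Lipschitz. For all $x$, $\bE\nabla f(x,\xi)=\nabla F(x)$ and $\bE\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{hyp:step}
Almost surely, $0<\delta\le a_n\le A$ and $a_{n+1}\le a_n/\alpha$ for all $n\ge0$.
\end{assumption}

\begin{assumption}\label{hyp:range}
$\beta<\alpha\le1$ and $LA\le\chi-\frac12$, where $\chi=(1-\beta^2/\alpha)/b$.
\end{assumption}

Since $1\le\chi\le2$, the last inequality holds if $LA\le1/2$, and it implies $LA\le3/2$. The step size bound $\bar a_{\sup}$ of \citet[Section~4.2]{bb} simplifies to $(\chi-\frac12-2\varepsilon)/L$, so Assumption~\ref{hyp:range} covers their whole parameter range. We write
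\[
\kappa=\frac A\delta,\qquad \ell=1-\frac\delta A,\qquad \gamma=1-\alpha,\qquad \Delta=F(x_0)-\inf F,\qquad
\cG_n=\frac1n\sum_{k=0}^{n-1}\bE\|\nabla F(x_k)\|^2 .
\]
With $A=\bar a_{\sup}$, their result reads
\begin{equation}\label{eq:bb}
\cG_n\le\frac{4\Delta}{n\delta\varepsilon b^2}+\frac{4\kappa}{\varepsilon b^2}\,\sigma^2 .
\end{equation}

The main example is \emph{clipped} \adam, taken without bias correction as in their paper:
\begin{equation}\label{adam}
v_0=0,\quad v_{n+1}=(1-c)v_n+c\,g_{n+1}^2,\qquad a_n=\max\Big(\delta,\min\Big(A,\frac{\eta}{\epsilon+\sqrt{v_n}}\Big)\Big).
\end{equation}
Here $c\in(0,1]$, $\eta,\epsilon>0$ and $A\le\eta/\epsilon$. For $c<1$ and $\delta>0$, Assumption~\ref{hyp:step} holds with $\alpha=\sqrt{1-c}$, and then $c/2\le\gamma\le c$. \emph{Unclipped} \adam\ is the case $\delta=0$, $A=\eta/\epsilon$.

\section{Related Works}
\label{sec:related}

\noindent\textbf{Upper bounds on the floor.} For a constant scalar step size $A$ that is small compared with $b/L$, stochastic momentum has a floor $O(LA\sigma^2)$ \citep{liu}. \citet{zaheer} obtain a floor proportional to $\sigma^2$ for \textsc{RMSProp} with bounded gradients. \citet{chen} also assume bounded gradients and control the bias by the variation of the step sizes. Besides \eqref{eq:bb}, the closest result is that of \citet{guo}. For adaptive step sizes bounded from above and below, and small enough compared with $b/L$, their analysis gives a floor $O(\kappa b\sigma^2)$. Our floor is never of larger order in that regime, and it is much smaller when $LA$ and $\gamma$ are small compared with $b$. We also cover step sizes of order $1/L$.\\

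\noindent\textbf{Unbounded gradients.} \citet{zhang} and \citet{wang} analyze unclipped \adam\ without a gradient bound, using stationarity measures that grow only linearly in large gradients. Theorem~\ref{thm:adam}(ii) shows that, in our noise model and at constant hyperparameters, the mean square cannot be bounded.\\

\noindent\textbf{Counterexamples and lower bounds.} The idea that rare large gradients drive \adam\ uphill is due to \citet{reddi}, and we use it in Appendices~\ref{app:slope} and~\ref{app:ramp1}. \citet{savarese} applies it to \textsc{AdaBound} \citep{luo}, whose clips merge over time. \citet{dereich} prove nonconvergence of \adam\ for nonvanishing learning rates. Recent finite-horizon lower bounds for \adam\ address the memory of $v_n$ \citep{kim}, generalized moment conditions \citep{jin} and heavy tails \citep{heavy}. We know of no earlier lower bound that matches an upper bound for the class defined by Assumption~\ref{hyp:step}.\\

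\noindent\textbf{Techniques.} Our Lyapunov function is that of \citet{bb}. Applying a descent inequality over time windows is a known device in stochastic approximation; see \citet{qiu} for momentum methods. The sawtooth landscapes of Section~\ref{sec:adam} borrow the idea of a noise-driven ratchet from statistical physics \citep{reimann}.

\section{Exact Order of the Noise Floor}
\label{sec:floor}

Define
\begin{equation}\label{eq:Phi}
\Phi=\kappa\Big(L\sqrt{A\delta}+\min(LA,b)+\theta\Big),\qquad\text{where}\quad \theta=\ell\min(b\ell,\gamma).
\end{equation}

\subsection{Upper bound}

Let $H_n=F(x_n)+\frac1{2b}\ps{a_n,p_n^2}$. The proof of \eqref{eq:bb} lets the noise add $A\sigma^2$ to $\bE H_n$ at each iteration. Our first step gains a factor $b$.

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{hyp:model}--\ref{hyp:range}, for all $n\ge1$,
\[
\bE H_n-\inf F+\frac18\sum_{k=1}^n\bE\ps{a_k,p_k^2}\le\Delta+4nAb\sigma^2 .
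\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{hyp:model}--\ref{hyp:range}, for all $d\ge1$ and $n\ge1$,
\[
\cG_n\le C\Big(1+\frac{L\sqrt{A\delta}}b\Big)\frac{\Delta}{n\delta}+C\,\Phi\,\sigma^2 .
\]
If the step sizes are scalar, $L\sqrt{A\delta}$ can be replaced by $L\delta$, both here and in $\Phi$.
\end{theorem}

\noindent\textbf{Sketch of the proof.} If $LA$ is at least of order $b$, a summation by parts turns Lemma~\ref{lem:energy} into a bound on the gradients. Otherwise, we apply the smoothness inequality once per block of about $1/(LA)$ iterations. Inside a block, the growth condition limits the total variation of each step size. Abel summation and Doob's inequality then limit its correlation with the noise. See Appendix~\ref{app:upper}.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $L,\sigma>0$, $0<\delta\le A$, $b\in(0,1]$ and $\alpha<1$ satisfy Assumption~\ref{hyp:range}. There exist a problem in dimension $d\le2$, a starting point and a step size rule satisfying Assumptions~\ref{hyp:model} and~\ref{hyp:step} such that
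\[
\liminf_{n\to\infty}\cG_n\ge c_0\,\Phi\,\sigma^2 .
\]
In dimension one, the same holds with $L\sqrt{A\delta}$ replaced by $L\delta$ in $\Phi$.
\end{theorem}

\noindent\textbf{Sketch of the proof.} Each term of $\Phi$ has its own mechanism. For the last one, the step size drops whenever the noise points downhill, so the iterates climb. For the middle one, noise spikes carry the iterates up a corrugated slope on which they cannot slide back. In both cases, the factor $\kappa$ comes from climbing with step sizes near $A$ and descending with step size $\delta$. For the first term, a coordinate with step size $A$ sweeps through a region where the gradient in a coordinate with step size $\delta$ is large and oscillating. See Appendix~\ref{app:lower}.\\

\noindent\textbf{Dependence on the momentum.} The quantity $\Phi$ is nondecreasing in $b$. Up to a constant, the floor in \eqref{eq:bb} is too large by a factor at least $b^{-2}$, and at least $b^{-3}$ when $L\sqrt{A\delta}\le b$.\\

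\noindent\textbf{Small step sizes.} If $A\to0$ with $\kappa$ fixed, then $\Phi\to\kappa\theta$. This limit is positive whenever $\alpha<1$ and $\delta<A$. For $\kappa\ge2$, we have $\gamma/4\le\theta\le\gamma$, so the floor that remains is of order $\kappa(1-\alpha)\sigma^2$. It is governed by the growth condition and does not depend on $b$.\\

\noindent\textbf{Coordinatewise versus scalar step sizes.} When $b\le L\delta$, the worst-case floor is of order $LA\sigma^2$ for scalar step sizes and of order $\sqrt\kappa\,LA\sigma^2$ for coordinatewise ones. The two orders agree when $L\sqrt{A\delta}\le b$.

\section{The Noise Floor of \adam}
\label{sec:adam}

Theorem~\ref{thm:lower} is free to choose the step size rule. The next result concerns the rule \eqref{adam}. We call the noise \emph{additive} if $f(x,\zeta)=F(x)+\zeta x$ for a centered random variable $\zeta$.

\begin{theorem}\label{thm:adam}
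Let $d=1$, $L>0$, $b,c\in(0,1]$ and $\eta,\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose that $0<2\delta\le A\le\eta/\epsilon$ and $\beta<\sqrt{1-c}$. There exist $\sigma>0$, a periodic $F$ and a two-valued additive noise satisfying Assumption~\ref{hyp:model} for which clipped \adam, started at $0$, has
\[
\liminf_{n\to\infty}\cG_n\ge c_0\,\kappa\big(c+\min(LA,b)\big)\sigma^2 .
\]
The ratio $\sigma A/\eta$ depends only on $b$, $c$ and $LA$.
\item[(ii)] For every $\sigma>0$, there exist $F$ and a two-valued additive noise satisfying Assumption~\ref{hyp:model} for which unclipped \adam, started at $0$, has $\cG_n\to+\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Sketch of the proof.} The graph of $F$ alternates long ramps and steep cliffs. On a ramp, the noise raises $F(x_n)$ at a mean rate at least $Q>0$. On a cliff of slope $-S$, \adam\ reduces its step size to about $\max(\delta,\eta/S)$. Losing a height $h$ with step size $a$ contributes about $h/a$ to the sum of squared gradients, and takes little time if $S$ is large. The floor is therefore at least of order $Q/\max(\delta,\eta/S)$. See Appendix~\ref{app:adam}.\\

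\noindent\textbf{Clipped \adam\ is a worst case.} In (i), suppose also that Assumption~\ref{hyp:range} holds with $\alpha=\sqrt{1-c}$ and that $L\sqrt{A\delta}\le b$. The lower bound then has the order of $\Phi\sigma^2$, so it matches Theorem~\ref{thm:upper}.\\

\noindent\textbf{Necessity of the lower clip.} For $\delta=0$, \citet{bb} bound only the squared gradients weighted by the step sizes. By (ii), these weights cannot be removed, however small $\eta$, $c$ and $\sigma$ are.

\section{Conclusion}

For $\alpha<1$, the worst-case noise floor under the assumptions of \citet{bb} has the order of $\Phi\sigma^2$. Their factor $b^{-2}$ can be removed, while the ratio $A/\delta$ is unavoidable, even for clipped \adam. We have not optimized the absolute constants. We leave open the lower bound for $\alpha=1$, and whether \adam\ itself attains the first term of $\Phi$ when that term dominates.

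\appendix

\section{Upper Bound}
\label{app:upper}

Write $G_n=\nabla F(x_n)$ and $\zeta_{n+1}=g_{n+1}-G_n$. We use only that $(\zeta_n)$ is a martingale difference sequence with $\bE\|\zeta_n\|^2\le\sigma^2$. By induction, all variables below are square integrable. Recall that $\|\nabla F\|^2\le2L(F-\inf F)$.

\subsection{Proof of Lemma~\ref{lem:energy}}

Abbreviate $a=a_{n+1}$, $p=p_n$, $p'=p_{n+1}$ and $\zeta=\zeta_{n+1}$. Put $s=a_n-\alpha a\ge0$ and $y=p-(\beta/\alpha)p'$. By smoothness, and since $G_n=(p'-\beta p)/b-\zeta$, the increment $H_{n+1}-H_n$ is at most the sum of the coordinates of
\[
-ap'\,\frac{p'-\beta p}b+\frac{ap'^2-a_np^2}{2b}+\frac{LA}2ap'^2+a\zeta p'
=-\frac{\chi-LA}2\,ap'^2-\frac{\alpha ay^2+sp^2}{2b}+a\zeta p' .
\]
Here $(\chi-LA)/2\ge1/4$. If $b\ge1/2$, we use $a\zeta p'\le ap'^2/8+4Ab\zeta^2$. If $b<1/2$, we use $\beta ap'=a_np-sp-\alpha ay$ and Young's inequality to get
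\[
a\zeta p'\le\frac{\zeta a_np}\beta+\frac{sp^2+\alpha ay^2}{2b}+\frac{b(s+\alpha a)}{2\beta^2}\zeta^2 .
\]
The first term on the right is centered. The last is at most $2Ab\zeta^2$, because $s+\alpha a=a_n$. In both cases,
$\bE H_{n+1}\le\bE H_n-\frac18\bE\ps{a_{n+1},p_{n+1}^2}+4Ab\sigma^2$. Summing gives the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:upper} for large step sizes}

Let $E=\Delta+4nAb\sigma^2$. We have $\bE\|G_k\|^2=\bE\ps{G_k,g_{k+1}}$ and $g_{k+1}=p_{k+1}+\frac\beta b(p_{k+1}-p_k)$. Summation by parts gives
\[
n\cG_n=\sum_{k=1}^{n}\bE\ps{G_{k-1},p_k}+\frac\beta b\sum_{k=1}^n\bE\ps{G_{k-1}-G_k,p_k}+\frac\beta b\,\bE\ps{G_n,p_n}.
\]
We bound the three terms by Lemma~\ref{lem:energy}. The first is at most $n\cG_n/2+4E/\delta$. The second is at most $8L\sqrt\kappa E/b$, since
\begin{equation}\label{eq:aniso}
\|G_{k-1}-G_k\|\,\|p_k\|\le L\|a_kp_k\|\,\|p_k\|\le L\sqrt\kappa\,\ps{a_k,p_k^2}.
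\end{equation}
For the third, we have $\|G_n\|^2\le2L(F(x_n)-\inf F)$ and $\|p_n\|^2\le\frac{2b}\delta(H_n-F(x_n))$. This term is thus at most $E\sqrt{L/(b\delta)}\le\frac E2(\frac1\delta+\frac Lb)$. As $L\sqrt\kappa=L\sqrt{A\delta}/\delta$, we obtain
\[
\cG_n\le C\Big(1+\frac{L\sqrt{A\delta}}b\Big)\frac\Delta{n\delta}+C\kappa\big(b+L\sqrt{A\delta}\big)\sigma^2 .
\]
For scalar step sizes, \eqref{eq:aniso} holds without $\sqrt\kappa$, so $L\delta$ replaces $L\sqrt{A\delta}$. This proves the theorem when $LA>\lambda_0b/2$, where $\lambda_0\in(0,1/16]$ is an absolute constant chosen in Appendix~\ref{app:small}.

\subsection{Correlation between the step sizes and the noise}

Fix the horizon $n$. For $k>n$, redefine $\zeta_k=0$ and $a_k=a_n$. This leaves $\cG_n$ unchanged, and $Z:=\sum_{k\ge1}\bE\|\zeta_k\|^2\le n\sigma^2$. Define the filtered noise by $u_0=0$ and $u_k=\beta u_{k-1}+b\zeta_k$.

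Let $K\ge1/b$ be a power of two and let $N\ge n$ be a multiple of $K$. Split $\{1,\dots,N\}$ into blocks $I_j=\{jK+1,\dots,(j+1)K\}$, and set $\Gamma_k=G_{jK}$ for $k\in I_j$. Define
\begin{align*}
D&=\sum_{k=1}^N\bE\ps{a_k,\Gamma_k^2},&
X^2&=\sum_j\bE\max_{k\in I_j}\|x_k-x_{jK}\|^2,\\
Y&=AZ\Big(\theta+\frac1K\Big),&
W^2&=\sum_j\bE\max_{k\in I_j}\Big\|\sum_{i=jK+1}^ka_iu_i\Big\|^2 .
\end{align*}
For a random sequence $(w_k)$, write $\|w\|_N^2=\sum_{k=1}^N\bE\|w_k\|^2$.

\begin{lemma}\label{lem:corr}
We have $\|u\|_N^2\le bZ$, $W^2\le CAKY$, and
\[
\Big|\sum_{k=1}^N\bE\ps{\Gamma_k,a_ku_k}\Big|\le C\sqrt Y\,\big(D+AKL^2X^2+AK\|G_0\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By orthogonality, $\bE\|u_t\|^2=b^2\sum_{k\le t}\beta^{2(t-k)}\bE\|\zeta_k\|^2$. This gives the first claim. For every integer $m\ge1/b$, it also gives
\begin{equation}\label{eq:ut}
\sum_{t\in m\mathbb N}\bE\|u_t\|^2\le\frac{b^2Z}{1-\beta^{2m}}\le2b^2Z .
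\end{equation}
For a window $J=\{t+1,\dots,t+m\}$ with $t\in m\mathbb N$, let $M_J=\max_{k\in J}|u_{t+1}+\dots+u_k|\in\bR^d$. The identity
\[
\sum_{i=t+1}^ku_i=u_t\sum_{i=1}^{k-t}\beta^i+b\sum_{i=t+1}^k\beta^{k-i}(\zeta_{t+1}+\dots+\zeta_i)
\]
shows that $M_J\le|u_t|/b+\max_{i\in J}|\zeta_{t+1}+\dots+\zeta_i|$. By \eqref{eq:ut} and Doob's inequality in each coordinate,
\begin{equation}\label{eq:doob}
\sum_J\bE\|M_J\|^2\le16Z .
\end{equation}
We now split $a_k=\delta+(a_k-\delta)$, and note that $0\le a_k-\delta\le\ell a_k$.

\emph{The constant part.} By \eqref{eq:doob} with $m=K$, it contributes at most $4\delta\sqrt Z$ to $W$. Moreover, $|\bE[\sum_{k\in I_j}u_k\mid\mathcal F_{jK}]|\le|u_{jK}|/b$ and $\sum_j\bE\|G_{jK}\|^2\le D/(\delta K)$. By \eqref{eq:ut}, it contributes at most $(2\delta DZ/K)^{1/2}$ to the sum in the statement.

\emph{The variable part, when $\gamma\ge b\ell$.} Here $\theta=b\ell^2$. By Cauchy--Schwarz, the two contributions are at most $\ell A\sqrt K\|u\|_N\le\sqrt{AKY}$ and $\ell\sqrt{AD}\,\|u\|_N\le\sqrt{DY}$.

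\emph{The variable part, when $\gamma<b\ell$.} Here $\theta=\gamma\ell$. Let $m$ be the minimum of $K$ and the smallest power of two that is at least $\ell/\gamma$, with $m=K$ if $\gamma=0$. Then $m$ divides $K$, and
\[
m\ge1/b,\qquad\gamma m\le2\ell,\qquad\ell^2/m\le\theta+1/K .
\]
For a finite sequence, the last term plus the total variation equals the first term plus twice the sum of the upward increments. Since $a_i-a_{i-1}\le\gamma a_i$, Abel summation gives, for $k\in J$,
\[
\Big|\sum_{i=t+1}^k(a_i-\delta)u_i\Big|\le V_JM_J,\qquad\text{where}\quad V_J=\ell a_{t+1}+2\gamma\sum_{i\in J}a_i\le5\ell A .
\]
Each block contains $K/m$ windows. By \eqref{eq:doob}, the contribution to $W$ is at most $20\ell A\sqrt{KZ/m}\le20\sqrt{AKY}$.

Suppose that $J$ has a preceding window $J^-$. For each $k\in J^-$, we have $a_{t+1}\le a_k+\gamma\sum_{i\in J^-\cup J}a_i$. Averaging over $k$ gives $V_J\le\frac{7\ell}m\sum_{J^-\cup J}a_i$, and hence $V_J^2\le\frac{35\ell^2A}m\sum_{J^-\cup J}a_i$. Let $\Gamma_J$ be the value of $\Gamma$ on $J$. We have $\Gamma_J^2\le2\Gamma_{J^-}^2+2(\Gamma_J-\Gamma_{J^-})^2$ and $\sum_J\bE\|\Gamma_J-\Gamma_{J^-}\|^2\le L^2X^2$. Using $V_J\le5\ell A$ on the first window, we obtain
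\[
\sum_J\bE\ps{V_J^2,\Gamma_J^2}\le\frac{35\ell^2A}m\big(3D+2AmL^2X^2+Am\|G_0\|^2\big).
\]
The contribution to the sum in the statement is at most $\sum_J\bE\ps{V_J|\Gamma_J|,M_J}$. Cauchy--Schwarz and \eqref{eq:doob} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} for small step sizes}
\label{app:small}

Suppose that $LA\le\lambda_0b/2$. Choose the power of two $K$ for which $\lambda:=LAK\in(\lambda_0/2,\lambda_0]$. Then $K\ge1/b$ and $AK\|G_0\|^2\le2\lambda\Delta$. Write
\[
p_k=\Gamma_k+r_k+u_k,\qquad R=\sqrt A\,\|r\|_N,\qquad\Xi=\sqrt L\,X .
\]
Until $\lambda_0$ is fixed, the constants $C$ do not depend on it. Cauchy--Schwarz on each block and Lemma~\ref{lem:corr} give
\begin{equation}\label{eq:Xi}
\Xi\le\sqrt{LK}\,\|a(\Gamma+r)\|_N+\sqrt L\,W\le\sqrt\lambda\,\big(\sqrt D+R+C\sqrt Y\big).
\end{equation}
Next, $r_k=(G_{k-1}-\Gamma_k)+e_k$, where $e_k=p_k-u_k-G_{k-1}$. The first part has $\|\cdot\|_N$-norm at most $L\sqrt KX=\sqrt{\lambda/A}\,\Xi$. The second satisfies $e_1=-\beta G_0$ and $e_{k+1}=\beta(e_k+G_{k-1}-G_k)$. By Young's convolution inequality,
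\[
\|e\|_N\le\frac{\|G_0\|}{\sqrt b}+\frac Lb\|ap\|_N\le\frac{\|G_0\|}{\sqrt b}+\frac Lb\Big(\sqrt A\,(\sqrt D+R)+A\sqrt{bZ}\Big).
\]
As $1/b\le K$, it follows that $R\le\sqrt\lambda\,\Xi+\sqrt{2\lambda\Delta}+\lambda(\sqrt D+R+\sqrt Y)$. Adding \eqref{eq:Xi} and using $\lambda\le1/16$, we get
\begin{equation}\label{eq:RXi}
R+\Xi\le C\sqrt\lambda\,(D+\Delta+Y)^{1/2}.
\end{equation}
Now apply the smoothness inequality between $x_{jK}$ and $x_{(j+1)K}$, sum over $j$, and take expectations:
\[
D\le\Delta+\sqrt D\,R+\Big|\sum_{k=1}^N\bE\ps{\Gamma_k,a_ku_k}\Big|+\frac{\Xi^2}2
\le\Delta+C\sqrt{\lambda_0}\,(D+\Delta+Y)+C\sqrt{Y(D+\Delta+Y)} .
\]
Fix $\lambda_0$ so small that $C\sqrt{\lambda_0}\le1/2$ in this inequality. Then $D\le C(\Delta+Y)$. By \eqref{eq:RXi},
\[
n\cG_n\le\frac{2D}\delta+\frac{2\lambda\,\Xi^2}A\le\frac{C(\Delta+Y)}\delta\le\frac{C\Delta}\delta+Cn\kappa(\theta+LA)\sigma^2 .
\]
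Since $LA\le b$, this completes the proof.\qed

\section{Lower Bound}
\label{app:lower}

From now on, $(B_k)_{k\in\mathbb Z}$ are iid Bernoulli variables with parameter $q\le1/2$, and the event $B_k=1$ is called a \emph{spike}. The algorithm sees only the indices $k\ge1$. The others serve to define stationary variables.

\subsection{Climbing a constant slope}
\label{app:slope}

\begin{lemma}\label{lem:cov}
Let $M>0$ and $u^*=bM\sum_{k\ge0}\beta^k(B_{-k}-q)$. Let $a^*$ be a bounded function of $(B_{-k})_{k\ge0}$, nonincreasing in each variable, and put $\iota_k=\bE[a^*\mid B_{-k}=0]-\bE[a^*\mid B_{-k}=1]\ge0$. Then
\[
\bE[a^*u^*]=-q(1-q)Mb\sum_{k\ge0}\beta^k\iota_k\le-\frac{qM}4\min_{0\le k\le\beta/b}\iota_k .
\]
\end{lemma}

\begin{proof}
We have $\operatorname{Cov}(a^*,B_{-k})=-q(1-q)\iota_k$. With $j=\lfloor1/b\rfloor$, we also have $b\sum_{k\le\beta/b}\beta^k=1-\beta^j\ge1-(\frac j{j+1})^j\ge\frac12$.
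\end{proof}

\begin{proposition}\label{prop:slope}
Under the hypotheses of Theorem~\ref{thm:lower}, some one-dimensional instance has $\liminf\cG_n\ge c_0\theta\sigma^2$.
\end{proposition}

\begin{proof}
We may assume $\ell>0$. Let $T=\max(\ell/\gamma,2/b)$, $q=1/(2T)$, $M=\sigma/\sqrt q$ and $\mu=\ell qM/64$. Take $F'(x)=\min(Lx,\mu)$ and the additive noise $\zeta_k=M(B_k-q)$. Let $\tau_k$ be the time elapsed since the last spike, with $\tau_k=0$ at a spike and $\tau_k=\infty$ before the first one. Set
\[
a_k=A\Big(1-\frac\ell2\max\Big(0,1-\frac{\tau_k}T\Big)\Big).
\]
Then $\delta\le a_k\le A$ and $a_k-a_{k-1}\le A\ell/(2T)\le\gamma a_k$, so Assumption~\ref{hyp:step} holds.

Let $a^*$ be the stationary version of this step size, and let $k\le\beta/b<T/2$. With probability at least $1-qT=1/2$, there is no spike at the indices $-i$ with $0\le i<T$ and $i\ne k$. On this event, switching $B_{-k}$ from $0$ to $1$ lowers $a^*$ by at least $A\ell/4$. Thus $\iota_k\ge A\ell/8$, and Lemma~\ref{lem:cov} gives $\bE[a^*(\mu+u^*)]\le-A\mu$.

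Since $F'\le\mu$, we have $x_n\ge x_0-\sum_{k\le n}a_k(\mu+u_k)$, where $u_k$ is the filtered noise of Appendix~\ref{app:upper}. The difference between $(a_k,u_k)$ and its stationary version tends to zero almost surely. By the ergodic theorem, $x_n\to+\infty$, so $F'(x_n)=\mu$ eventually. Fatou's lemma gives $\liminf\cG_n\ge\mu^2=\ell^2q\sigma^2/64^2$. Finally, $\ell^2q\ge\theta/4$.
\end{proof}

\subsection{A planar example}

We use the following extension theorem of \citet{alm}. Let $E\subset\bR^d$, $U:E\to\bR$ and $G:E\to\bR^d$ satisfy, for all $z,z'\in E$,
\begin{equation}\label{eq:jet}
U(z')\le U(z)+\tfrac12\ps{G(z)+G(z'),z'-z}+\tfrac L4\|z'-z\|^2-\tfrac1{4L}\|G(z')-G(z)\|^2 .
\end{equation}
Let $\Psi(x)=\frac L2\|x\|^2+\inf_{z\in E}\{U(z)+\ps{G(z),x-z}+\frac L2\|x-z\|^2\}$, and let $\operatorname{conv}\Psi$ be its convex envelope. Then $F=\operatorname{conv}\Psi-\frac L2\|\cdot\|^2$ has an $L$-Lipschitz gradient, and $(F,\nabla F)=(U,G)$ on $E$. The formula also shows that $F\ge\inf_E(U-\|G\|^2/(2L))$.

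\begin{proposition}\label{prop:plane}
There is an absolute constant $K_0\ge1$ with the following property. Under the hypotheses of Theorem~\ref{thm:lower}, if $\kappa\ge2$ and $L\sqrt{A\delta}\ge K_0b$, then some instance in $\bR^2$ has $\liminf\cG_n\ge c_0\kappa L\sqrt{A\delta}\,\sigma^2$.
\end{proposition}

\begin{proof}
We take $K_0$ large and $\varrho>0$ small, both absolute. We then take $q$ small, depending on all parameters, and set $P=b\sigma/\sqrt q$. All conditions imposed on $q$ below are homogeneous in $P$, so this is not circular. Note that $b\le LA/K_0\le3/(2K_0)$. Let
\[
\omega=\big(bL\sqrt{A\delta}\big)^{1/2}\in[\sqrt{K_0}\,b,\,1],\qquad h=\varrho P\sqrt{A\delta}/\omega .
\]

\emph{The track.} Fix a smooth function $\varphi$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. For $k\ge0$, define
\[
\nu_k=2(1-2b)^k-(1-3b)^k\ge(1-2b)^k,\qquad t_k=AP\sum_{j=0}^k\nu_j,\qquad y_k=h\varphi(bk)\sin(\omega k).
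\]
Let $e_k=y_k-y_{k-1}$, with $e_0=0$. The positions are $z_k=(t_k,y_k)$ and the momenta are $\pi_k=(-P\nu_k,-e_k/\delta)$. With step size $(A,\delta)$, the algorithm goes from $(z_k,\pi_k)$ to $(z_{k+1},\pi_{k+1})$ if it receives the gradient
\[
\Gamma_k=\frac{\pi_{k+1}-\beta\pi_k}b=\Big(2P\big((1-2b)^k-(1-3b)^k\big),\ -\frac{e_{k+1}-\beta e_k}{b\delta}\Big).
\]
We include the limit index $k=\infty$, for which $z_\infty=(t_\infty,0)$ and $\pi_\infty=\Gamma_\infty=0$. Note that $\Gamma_0=0$ and $\pi_0=(-P,0)$.

Choose $k_0>4/b+2$ such that $t_\infty-t_{k_0}\le AP\min(\gamma,\frac12)$. Repeat the track, translated by $(jt_{k_0},0)$ for $j=1,2,\dots$. Since $t_0=AP$, consecutive copies are separated by a horizontal gap of length at least $AP/2$. Let $E$ be the polygonal curve through all these points. Put $s_k=0$ for $k<k_0$, and $s_k=-P(1-\nu_{k+1})/b$ for $k_0\le k\le\infty$. On every copy, set
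\[
G(z_k)=\Gamma_k+q(s_k,0),\qquad s(t_k)=s_k .
\]
Interpolate $G$ linearly along $E$ and $s$ linearly on $[t_0,\infty)$, with $s=0$ to the left of $t_0$. Both are continuous and bounded, and $|s|\le P/b$. Let $U$ be the line integral of $G$ along $E$, starting from $z_0$.

\emph{Smoothness.} As $b\le\omega$, the $j$-th differences of $(y_k)$ are at most $Ch\omega^j$ for $j\le3$. Hence
\[
|e_k|\le C\varrho P\sqrt{A\delta},\qquad|\Gamma_{k,2}-\Gamma_{k-1,2}|\le\frac{Ch\omega^3}{b\delta}=C\varrho LAP .
\]
Both left sides vanish unless $k\le4/b+2$, and in that range $t_k-t_{k-1}=AP\nu_k\ge c_0AP$. For all $k\ge1$, we also have $|\Gamma_{k,1}-\Gamma_{k-1,1}|\le CbP\nu_k\le CL(t_k-t_{k-1})/K_0$. Finally, $|s_k-s_{k-1}|\le CP\nu_k$ for $k>k_0$. So $s$ is Lipschitz, with a constant that does not depend on $P$ or $q$.

Our choices of $K_0$, $\varrho$ and $q$ therefore make $E$ the graph of a $1$-Lipschitz function, and make $G$ an $(L/10)$-Lipschitz function of the abscissa. It follows that
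\[
\big|U(z')-U(z)-\tfrac12\ps{G(z)+G(z'),z'-z}\big|\le\tfrac{\sqrt2}{10}L\|z'-z\|^2 .
\]
This implies \eqref{eq:jet}, because $\frac{\sqrt2}{10}<\frac14-\frac1{400}$.

\emph{Boundedness from below.} Consider the increment of $U$ over one period. The first coordinate of $\Gamma_k$ is nonnegative, and it is at least $c_0P$ for $1/b\le k\le2/b$. It thus contributes at least $c_0AP^2/b$. The second coordinate contributes
\[
\sum_k\frac{\Gamma_{k-1,2}+\Gamma_{k,2}}2\,e_k=-\frac1{2\delta}\sum_k(e_k^2+e_ke_{k+1})\ge-\frac{C\varrho^2AP^2}b .
\]
The term $qs$ contributes at least $-CqAP^2/b$. The total is positive for small $\varrho$ and $q$, so $U$ is bounded from below. The extension $F$ is then bounded from below as well.

\emph{The run.} Let $f(x,B)=F(x)+(B-q)\int_0^{t}s$, where $t$ is the first coordinate of $x$. The variance of its gradient is at most $qP^2/b^2=\sigma^2$ everywhere. Start at $z_\infty$, where $p_0=\pi_\infty=0$.

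In state $(z_k,\pi_k)$, the stochastic gradient is $\Gamma_k+B(s_k,0)$. If $B=0$ or $k<k_0$, use the step size $(A,\delta)$, which leads to $(z_{k+1},\pi_{k+1})$. Otherwise, the new momentum is $\pi_{k+1}+b(s_k,0)=\pi_0$. In that case, use the step size $(A-(t_k-t_{k_0})/P,\ \delta)$, which leads exactly to the point $z_0$ of the next copy. Its first coordinate is at least $\max(\alpha,\frac12)A\ge\delta$, so Assumption~\ref{hyp:step} holds, including the return to $A$ at the next iteration.

The times spent on successive copies are iid, with mean $k_0+1/q\le2/q$ for small $q$. For $2/b+1\le k\le3/b-1$, the sequence $\Gamma_{k,2}$ is a sinusoid of frequency $\omega$ and amplitude
\[
\frac{h\,|e^{i\omega}-1|\,|e^{i\omega}-\beta|}{b\delta}\ge\frac{c_0h\omega^2}{b\delta}.
\]
Since $\omega/b\ge\sqrt{K_0}$ is large, each copy contributes at least
$c_0h^2\omega^4/(b^3\delta^2)=c_0\varrho^2\kappa L\sqrt{A\delta}\,P^2/b^2$
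to the sum of squared gradients. The elementary renewal theorem and $qP^2/b^2=\sigma^2$ give the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to attain the largest term of $\Phi$. First take $F(x)=Lx^2/2$, the constant step size $A$, and additive noise $\pm\sigma$. Then $x_{n+1}=(1+\beta-bLA)x_n-\beta x_{n-1}-bA\zeta_{n+1}$. This autoregression is stable, because $0<bLA<2(1+\beta)$. Its stationary variance gives
\begin{equation}\label{eq:ar}
\lim_n\cG_n=\frac{(1+\beta)LA\sigma^2}{2(1+\beta)-bLA}\ge\frac{LA\sigma^2}2=\frac{\kappa L\delta\,\sigma^2}2 .
\end{equation}
If $\kappa<2$, then $\Phi\le4LA+2\theta$, so \eqref{eq:ar} and Proposition~\ref{prop:slope} suffice.

Let $\kappa\ge2$. Apply Theorem~\ref{thm:adam}(i) with $c=1-\alpha^2$ and $\epsilon=\eta/A$, choosing $\eta$ so that its noise level is the given $\sigma$. Since $\theta\le\gamma\le c$, this attains the last two terms of $\Phi$. Together with \eqref{eq:ar}, it proves the one-dimensional statement. If $L\sqrt{A\delta}\ge K_0b$, Proposition~\ref{prop:plane} attains the first term. Otherwise $L\sqrt{A\delta}\le K_0\min(LA,b)$, and the first term is at most $K_0$ times the second.\qed

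\section{Lower Bounds for \adam}
\label{app:adam}

In this appendix, $d=1$, the step sizes follow \eqref{adam} with $0\le\delta<A\le\eta/\epsilon$, and $T=\lceil1/b\rceil$. The noise $\zeta$ is additive and bounded.

\subsection{Gates, ramps and cliffs}

Fix $R,S_0>0$ such that $\zeta\le S_0-R$ surely. All our functions satisfy $F'+\zeta\le R$ everywhere, so that $p_n\le R$ for all $n$. A \emph{gate} is an interval $[z-w,z]$ of length $w=ART$ on which $F'=-S_0$.

\begin{lemma}\label{lem:gate}
If $[z-w,z]$ is a gate and $x_n\ge z$, then $x_k\ge z-w$ for all $k\ge n$.
\end{lemma}

\begin{proof}
Consider an excursion below $z$, say $x_j\ge z>x_{j+1}$. Each step to the left has length at most $AR$, so $x_{j+1},\dots,x_{j+T}\ge z-w$. Stochastic gradients in the gate are at most $-R$. As long as $x_{j+1},\dots,x_{j+k}$ lie in the gate, we thus have $p_{j+k+1}\le-R+2R\beta^k$, which is negative for $k\ge T$. From time $j+T$ on, the excursion moves only to the right.
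\end{proof}

A \emph{ramp of height $h$} is a compact interval on which $F'$ is $L$-Lipschitz and at least $-S_0$, which begins with $F'=-S_0$ and ends with a gate, and over which $F$ has net increase $h$. Consider a family of ramps with unbounded heights, on which $F$ never falls more than a fixed constant below its initial value. We say that the family has \emph{power} $Q>0$ if, for every large $S$, there is a constant $C_S$ with the following property. If a ramp of the family is preceded by a gate, and the iterate is on the ramp with $-2S\le p_n\le R$ and $v_n\le4S^2$, then the conditional expected time to reach or pass its right end is at most $h/Q+C_S$.

Below, $C_S$ and the word ``bounded'' refer to constants that may depend on everything except $h$. As long as all stochastic gradients are at most $2S$ in absolute value, the steps have length at most $2AS$, and
\[
a_n\ge\underline a_S:=\min\big(A,\eta/(\epsilon+2S)\big).
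\]

\begin{lemma}\label{lem:ratchet}
Suppose that there is a family of ramps with power $Q$, and let $x_0=0$. If $\delta>0$, some periodic $L$-smooth $F$ has $\liminf\cG_n\ge Q/(9\delta)$. If $\delta=0$, some $L$-smooth $F$, bounded from below, has $\cG_n\to\infty$.
\end{lemma}

\begin{proof}
A \emph{stage} $(S,h)$ is a ramp of height $h$ followed by a \emph{cliff}. On the cliff, $F'$ goes from $-S_0$ to $-S$ with slope $-L$, stays at $-S$ on a segment, returns to $-S_0$ with slope $L$, and ends with a gate. The length of the segment is chosen so that $F$ decreases by exactly $h$ over the cliff. It lies in $[h/S-C_S,\,h/S]$. We place stages with nondecreasing $S$ one after another, starting at $0$, with a gate to the left of $0$. A stage is completed when the iterate first reaches or passes its right end. We take $S$ so large that $|\zeta|\le S/2$ and $|F'|\le S$ up to that end. Then $|g_n|\le2S$ until completion.

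Once the ramp has been crossed, Lemma~\ref{lem:gate} shows that $g_n\le-R$ until completion. After a bounded time, the iterates therefore move right with speed at least $\underline a_SR/2$. So, between the crossing of the ramp and completion, they spend a bounded time outside the segment. After a bounded time on the segment, we have $S/4\le-p_n\le2S$ and $v_n\ge S^2/9$. In particular,
\[
\underline a_S\le a_n\le\delta_S:=\max(\delta,3\eta/S).
\]
The cliff thus takes at most $4h/(\underline a_SS^2)+C_S$ iterations, and it contributes at least $h/(2\delta_S)-C_S$ to $\sum_kF'(x_k)^2$. Take $S$ such that $\underline a_SS^2\ge4Q$, and then take $h$ large. The stage has conditional expected duration at most $\mathcal T=3h/Q$, and it surely contributes at least $\mathcal R=h/(3\delta_S)$. Note that $\mathcal R/\mathcal T=Q/(9\delta_S)$.

Let $\mathcal T_j,\mathcal R_j$ be these numbers for the $j$-th stage, and let $N_n$ be the number of stages completed by time $n$. The event $\{j\le N_n+1\}$ is known when stage $j$ begins. Hence
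\begin{equation}\label{eq:wald}
n\le\bE\sum_{j\le N_n+1}\mathcal T_j,\qquad n\cG_n\ge\bE\sum_{j\le N_n}\mathcal R_j .
\end{equation}
If $\delta>0$, repeat a single stage with $\delta_S=\delta$ periodically on $\bR$. Then \eqref{eq:wald} gives $n\cG_n\ge n\mathcal R/\mathcal T-\mathcal R$.

If $\delta=0$, set $F'=-S_0$ on $(-\infty,0]$ and use stages with $S\to\infty$, so that $\mathcal R_j/\mathcal T_j\to\infty$. Repeat each stage often enough that $\mathcal T_{N+1}\le\sum_{j\le N}\mathcal T_j$ for all $N\ge1$. For every $Q'>0$, the difference $\sum_{j\le N}\mathcal R_j-Q'\sum_{j\le N+1}\mathcal T_j$ is then bounded from below, uniformly in $N$. By \eqref{eq:wald}, $\liminf\cG_n\ge Q'$. Finally, $F$ is bounded from below, since it takes the same value at the start of every stage and falls at most a fixed constant below that value.
\end{proof}

\subsection{A linear ramp}
\label{app:ramp1}

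Let $\zeta_k=M(B_k-q)$ and $0<\mu<qM$. Take $R=M$ and $S_0=2M$. When $F'\equiv\mu$, the stationary state of \adam\ is
\[
p^*=\mu+u^*,\qquad v^*=c\sum_{k\ge0}(1-c)^k(\mu+\zeta_{-k})^2,
\]
with $u^*$ as in Lemma~\ref{lem:cov}. Let $a^*$ be the corresponding step size, and let $V=-\bE[a^*p^*]$ be the mean velocity. A spike increases $(\mu+\zeta)^2$, so $a^*$ is nonincreasing in each $B_{-k}$.

\begin{lemma}\label{lem:linear}
If $V>0$, there is a family of ramps with power $\mu V/2$.
\end{lemma}

\begin{proof}
Let $F'$ rise from $-S_0$ to $\mu$ with slope $L$, stay at $\mu$ on a plateau of length $\Lambda$, return to $-S_0$ with slope $-L$, and end with a gate. Then $h-\mu\Lambda$ does not depend on $\Lambda$.

On the plateau, $(p_n,v_n)$ approaches its stationary version geometrically, uniformly over $|p_n|\le2S$ and $v_n\le4S^2$. The step size is a uniformly continuous function of $v_n$. So there is an integer $T_1$ such that
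\[
\bE[x_{n+T_1}-x_n\mid\mathcal F_n]\ge VT_1/2\qquad\text{whenever }x_n\in[z_1,z_2],
\]
where $[z_1,z_2]$ is the plateau shortened by $2AST_1$ at each end. This increment is bounded. Hence there is $s>0$, independent of $\Lambda$, such that $\bE[e^{-s(x_{n+T_1}-x_n)}\mid\mathcal F_n]\le1$ whenever $x_n\in[z_1,z_2]$.

By Lemma~\ref{lem:gate}, until the ramp is crossed, the iterate lies in $[z_1,z_2]$ or in one of two adjacent intervals of bounded length. We call these the left and right corners. Without a spike, the stochastic gradient is at most $\mu-qM<0$. So there is a bounded $T_2$ such that $T_2$ iterations without a spike lead from the left corner to the right of $z_1+1$, and complete the crossing when they start from the right corner.

Divide the crossing into trials. A \emph{regular} trial starts in $[z_1,z_2]$ and lasts $T_1$ iterations. A \emph{corner} trial starts in a corner and lasts $T_2$ iterations, or fewer if the crossing ends. Consecutive regular trials leave $[z_1,z_2]$ almost surely, since they have positive drift. If they start to the right of $z_1+1$, optional stopping for $e^{-sx}$ shows that they leave on the left with probability at most $e^{-s}$. From the start of any corner trial, the crossing therefore ends within two corner trials with probability at least $(1-q)^{2T_2}(1-e^{-s})$. So the expected number of corner trials is bounded.

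It follows that the expected total displacement of the regular trials among the first $j$ trials is at most $\Lambda+C_S$, for every $j$. Each of them has conditional mean displacement at least $VT_1/2$. Their expected total duration is thus at most $2\Lambda/V+C_S$, which proves the lemma.
\end{proof}

\subsection{A corrugated ramp}

In this construction the spikes push uphill, and gates prevent the return.

\begin{lemma}\label{lem:wash}
Let $q=\min(LA,b)/2400$, $M=\eta/(4A)$, $s=qM$ and $\zeta_k=s-MB_k$. With $R=2s$ and $S_0=3s$, there is a family of ramps with power $As^2/32$.
\end{lemma}

\begin{proof}
Here $w=2AsT$. Put $w'=w+8s/L$. In one \emph{cell}, $F'$ rises from $-3s$ to $s$ with slope $L$, stays at $s$ over a length $7w'$, returns to $-3s$ with slope $-L$, and ends with a gate. The length of a cell is
\[
\Pi=8w'\le\frac{32As}b+\frac{64s}L\le\frac{AM}{25}.
\]
Over a cell, $F$ gains at least $7w's-3w's=s\Pi/2$. Our ramps are strings of cells, so a ramp of height $h$ has length at most $2h/s$. By Lemma~\ref{lem:gate}, the iterate never falls more than $2\Pi$ behind its running maximum.

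During the crossing, $|g_n|\le2M$. After a bounded time, we therefore have $v_n\le16M^2=(\eta/A)^2$, and so $a_n\ge A/2$. Suppose that a spike then occurs at time $n+1$. We have $p_{n+k}\le2s-bM\beta^{k-1}$ for $k\ge1$. Unless the crossing ends first,
\[
x_{n+T}-x_n\ge\frac{AM}2(1-\beta^T)-2AsT\ge\frac{AM}4-\Pi .
\]
The running maximum thus increases by at least $AM/4-3\Pi\ge AM/8$. Waiting for a spike and completing these $T$ iterations takes expected time at most $1/q+T\le2/q$. At most $16h/(sAM)+1$ such episodes are needed. The expected crossing time is therefore at most $32h/(As^2)+C_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adam}}

\emph{Part (i), when $\min(LA,b)\ge c$.} Use Lemma~\ref{lem:wash} with $\sigma=\sqrt qM$, so that $s^2=q\sigma^2$. Lemma~\ref{lem:ratchet} gives $\liminf\cG_n\ge\kappa q\sigma^2/288$, which is the claim in this case.

\emph{Part (i), when $\min(LA,b)<c$.} Use the linear ramp with
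\[
\sigma=\frac\eta{6A},\qquad q=\frac c{1200},\qquad M=\frac\sigma{\sqrt q},\qquad\mu=\frac{qM}{64}.
\]
Fix $0\le k\le\beta/b$. Then $(1-c)^k\ge\beta^{2k}\ge e^{-2}$. If $B_{-k}=1$, we have
\[
v^*\ge ce^{-2}(1-q)^2M^2\ge cM^2/8\ge(2\eta/A)^2 .
\]
Since $\delta\le A/2$, this gives $a^*\le A/2$. Given $B_{-k}=0$, the mean of $v^*$ is at most $q^2M^2+qM^2\le2\sigma^2$. With conditional probability at least $1/2$, we then have $\sqrt{v^*}\le2\sigma=\eta/(3A)$. Since $\epsilon\le\eta/A$, this gives $a^*\ge3A/4$.

Switching $B_{-k}$ from $0$ to $1$ therefore never raises $a^*$, and lowers it by at least $A/4$ with probability at least $1/2$. So $\iota_k\ge A/8$, and Lemma~\ref{lem:cov} gives $V\ge AqM/32-A\mu=A\mu$. By Lemmas~\ref{lem:linear} and~\ref{lem:ratchet},
\[
\liminf_n\cG_n\ge\kappa\mu^2/18\ge c_0\,\kappa\,c\,\sigma^2 .
\]

\emph{Part (ii).} Use the linear ramp with $q=1/4$ and $M=2\sigma$. The quantity $V$ is also defined at $\mu=0$. There, a spike strictly increases the squared gradient, and $a^*=\eta/(\epsilon+\sqrt{v^*})$. Hence $\iota_0>0$, and the identity in Lemma~\ref{lem:cov} gives $V>0$. By dominated convergence, $V$ is continuous in $\mu$, so $V>0$ for some $\mu\in(0,qM)$. Lemma~\ref{lem:linear} and the case $\delta=0$ of Lemma~\ref{lem:ratchet} complete the proof.\qed

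\end{document}
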